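\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\x}{\bm{x}}
\newcommand{\bn}{\bm{\nu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Physics-informed deep learning for high-dimensional nonlinear elliptic equations: a universal practical existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
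Brugiapaglia, Dexter, Karam and Wang proved that periodic Physics-Informed Neural Networks (PINNs) reach the accuracy of an $s$-term Fourier approximation, chosen among $N$ frequencies, from $O(s\log^2 s\log N)$ random collocation points. Their theorem concerns a linear diffusion-reaction equation whose diffusion coefficient is a small, sparse perturbation of a constant. We show that the same number of points suffices for fully nonlinear elliptic equations with measurable coefficients. Our class contains their equation with an arbitrary positive $C^1$ diffusion coefficient. It also contains Hamilton--Jacobi--Bellman and Isaacs equations with diffusion of Cordes type, arbitrary bounded drift and arbitrary positive discount. One draw of the points works for the whole class, the error is measured in $H^2$, the constants do not depend on the dimension $d$, and networks of width $O(d+s)$ suffice. The proof rests on a dimension-free stability estimate, obtained from the maximum principle and the logarithmic Sobolev inequality. For a monotone subclass, which still contains all the linear equations above, we also give a polynomial-time training algorithm whose sample complexity is logarithmic in $d$.
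\end{abstract}

\section{Introduction}

High-dimensional Partial Differential Equations (PDEs) are often nonlinear. The value function of a stochastic control problem solves a Hamilton--Jacobi--Bellman (HJB) equation, and that of a differential game solves an Isaacs equation. Grid-based methods for these problems need a number of nodes exponential in the dimension $d$. \emph{Physics-Informed Neural Networks (PINNs)} \cite{RPK} instead minimize the residual at a set of collocation points, and one would like to know how many points are needed.

For a linear model problem, Brugiapaglia, Dexter, Karam and Wang \cite[Theorem~1]{BDKW} answered this question with a \emph{practical existence theorem}, that is, a result specifying an architecture, a loss and a sample size for which every minimizer is accurate. They consider
\begin{equation}\label{eq:linear}
-\nabla\cdot(a\nabla u)+\rho u=f\quad\text{on }\T^d,
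\end{equation}
where $\rho>0$ is constant, $a$ has mean $a_0$ and finitely many other Fourier modes, indexed by a set $T$, and
\begin{equation}\label{eq:small}
\sqrt{|T|}\,\|a-a_0\|_{H^1}<\sqrt{\Big(a_0+\frac{\rho}{4\pi^2}\Big)^2+a_0^2}-\Big(a_0+\frac{\rho}{4\pi^2}\Big).
\end{equation}
Their sample size is nearly linear in the target sparsity and logarithmic in $d$. However, \eqref{eq:small} is restrictive: it fails for the coefficient $1+\frac14\sin(2\pi x_1)\sin(2\pi x_2)$ used in their experiments. The proof studies the collocation matrix of one linear operator, so it does not reach nonlinear equations. Moreover, the networks contain a unit for every frequency in a hyperbolic cross of order $n$, and the number of these is not polynomial in $d$ and $n$ jointly. This paper removes these restrictions.

\subsection{Main contributions}

\paragraph{i) A practical existence theorem for fully nonlinear equations.}
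Theorem~\ref{thm:PET} keeps the i.i.d.\ points and the sample size of \cite{BDKW}, and applies to a class of equations $\F(\x,u,\nabla u,\nabla^2u)=0$ with no convexity in the unknown and no continuity in $\x$. It is \emph{universal}: with high probability, one set of points works for all equations in the class, including those chosen after the points are drawn. In the linear case, it settles the extensions to nonsparse diffusion, advection and variable reaction proposed in \cite{BDKW}. The networks can be taken of width $O(d+s)$.

\paragraph{ii) Dimension-free stability, continuous and discrete.}
Proposition~\ref{prop:stab} bounds the $H^2$-error by the $L^2$-residual, with a constant independent of $d$ and without coercivity or smallness of the lower-order terms. Lemma~\ref{lem:sampling}, a nonlinear analogue of the restricted isometry property, transfers this bound to the collocation points.

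\paragraph{iii) Training in polynomial time.}
For monotone equations, Theorem~\ref{thm:train} computes a network with the same accuracy, up to a tolerance $\eta$, in time polynomial in $s$, $d$, $\log n$ and $\log(1/\eta)$. It uses additional structured points. The total number of points is logarithmic in $d$ and depends on $\eta$ only through $\log\log(1/\eta)$.

\subsection{Context of our contributions}

Practical existence theorems were introduced in \cite{AD}. The one in \cite{BDKW} builds on compressive Fourier collocation \cite{WB} and on sparse recovery in bounded Riesz systems \cite{BDJR}. Later work refines the truncation error and the dependence on the Riesz constants \cite{ABG}, and the restricted isometry estimates for Fourier matrices \cite{BIK}. These results concern a fixed linear measurement model. Generalization bounds for PINNs based on statistical learning theory, such as \cite{LCLYB,XLH}, give algebraic rates over smoothness classes rather than bounds by the best $s$-term error. Sparse recovery from nonlinear observations is studied in \cite{Blu}, where a restricted isometry property of the linearization is assumed. We know of no earlier compressive collocation guarantee for fully nonlinear PDEs.

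The $H^2$ theory of equations with measurable coefficients goes back to Cordes, Talenti and Campanato; see \cite{MPS}. Smears and S\"uli \cite{SS} applied it to HJB equations, under a condition that also restricts the drift and the discount. We impose the Cordes condition on the second-order part only. To handle the other terms we adapt an idea from infinite-dimensional Markov processes, where logarithmic Sobolev inequalities and uniform integrability replace compactness \cite{Shi,Wu}. Our sampling lemma adapts the multiscale use of Maurey's method by Bourgain \cite{Bou} and Haviv and Regev \cite{HR}.

The closest earlier work on fast solvers is that of Gross and Iwen \cite{GI}, who apply a sparse Fourier transform to the data of a linear equation and bound the error through the compressibility of those data. Sparse Fourier transforms were used inside a time-stepping scheme in \cite{DRZ}, and fast support identification inside a greedy method in \cite{CIK}. Our algorithm combines thresholded Richardson iteration \cite{CDD} at an enlarged sparsity level \cite{JTK} with a frequency search based on random isolation \cite{GGIMS}, Chinese remaindering \cite{Iwe} and compressed encoding of the frequencies \cite{AZKK}. Its schedule resembles that of \cite{LSZ}, and its analysis is inspired by that of orthogonal matching pursuit in \cite{Zha}.

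\subsection{Outline of the paper}

The equations, the networks and the main theorem are presented in \S\ref{sec:setting}, and the training algorithm in \S\ref{sec:training}. The proofs are in \S\ref{sec:proofPET} and \S\ref{sec:prooftrain}. Limitations and open problems are collected in \S\ref{sec:conclusion}.

\section{Problem setting}\label{sec:setting}

\paragraph{Notation.}
Functions on $\T^d=\R^d/\Z^d$ are real-valued unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T^d)$. We set $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$ and $\|v\|_{H^2}^2=\|v\|_{H^1}^2+\|\nabla^2v\|^2$, using the Euclidean and Frobenius norms pointwise. Parseval's identity gives $\|\nabla^2v\|=\|\Delta v\|$. For a vector $z$, the vector $z_W$ keeps the entries indexed by $W$, and $H_K(z)$ keeps $K$ entries of largest modulus. The best $s$-term error is $\sigma_s(z)_p=\|z-H_s(z)\|_p$. The letter $c_*$ denotes absolute constants, which may change from line to line.

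The \emph{jet} $\J v=(v,\nabla v,\nabla^2v)$ takes values in $\mathcal H=\R\times\R^d\times\R^{d\times d}_{\rm sym}$. We give $\mathcal H$ the Hilbert norm
\[
|\xi|^2=t^2+\|\bm p\|_2^2+\|X\|_F^2+(\tr X)^2,\qquad \xi=(t,\bm p,X),
\]
so that $\|v\|_{H^2}\le\|\J v\|\le\sqrt2\|v\|_{H^2}$.

\paragraph{Model problem.}
Fix $0<\gamma\le M$ and $0\le\kappa<1$. Let $\mathcal C$ be the set of linear forms $L(\xi)=-\tr(AX)+\bm b\cdot\bm p+\rho t$ on $\mathcal H$, with $A$ symmetric, such that
\begin{equation}\label{eq:class}
\|A-aI\|_F\le\kappa a\ \text{ for some }a\in[\gamma,M],\qquad \|\bm b\|_2\le M,\qquad \gamma\le\rho\le M.
\end{equation}
The first requirement is the Cordes condition. Scalar diffusion satisfies it with $\kappa=0$. The set $\mathcal C$ is compact and convex, and $|L(\xi)|\le2M|\xi|$ for $L\in\mathcal C$.

\begin{definition}[Admissible equation]
A Borel function $\F:\T^d\times\mathcal H\to\R$ is \emph{admissible} if $\F(\cdot,0)\in L^2(\T^d)$ and
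\begin{equation}\label{eq:adm}
\F(\x,\xi)-\F(\x,\xi')\le\max_{L\in\mathcal C}L(\xi-\xi'),\qquad\forall\x,\xi,\xi'.
\end{equation}
\end{definition}

We write $\F[v](\x)=\F(\x,\J v(\x))$ and consider the problem
\begin{equation}\label{eq:PDE}
\F[u]=0\quad\text{a.e.\ on }\T^d.
\end{equation}
It has a unique solution $u\in H^2(\T^d)$ by Proposition~\ref{prop:stab}. There are two main examples.
\begin{enumerate}[({E}1)]
\item \emph{Diffusion-reaction equations.} Let $\F[v]=-\nabla\cdot(a\nabla v)+g(\x,v)$, where $a\in C^1$, $\gamma\le a\le M$, $\|\nabla a\|_2\le M$, $\gamma\le\partial_vg\le M$ and $g(\cdot,0)\in L^2$. This includes \eqref{eq:linear} for every positive $a\in C^1$ and every $\rho>0$.
\item \emph{HJB and Isaacs equations.} Let
\[
\F[v]=\inf_i\sup_j\big\{-\tr(A^{ij}\nabla^2v)+\bm b^{ij}\cdot\nabla v+\rho^{ij}v-f^{ij}\big\},
\]
where $i,j$ range over countable sets, the coefficients are Borel functions satisfying \eqref{eq:class} pointwise, and $\sup_{i,j}|f^{ij}|$ is finite and square integrable. A single pair $(i,j)$ gives a linear advection-diffusion-reaction equation, which need not be coercive.
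\end{enumerate}

\subsection{PINNs with a periodic layer}

We use the architecture of \cite[\S2.1]{BDKW}. A periodic layer maps $\x$ to the $2d$ values $\cos(2\pi x_j)$ and $\sin(2\pi x_j)$. It is followed by $h$ hidden layers and a linear output. Each hidden neuron applies either the identity or $\mathrm{RePU}_\ell(t)=\max\{0,t\}^\ell$ to an affine function of the previous layer. The width is the size of the largest layer, and the depth is counted as $h+4$.

Given points $\x_1,\dots,\x_m$, let $\langle v,w\rangle_m=\frac1m\sum_iv(\x_i)w(\x_i)$, with associated seminorm $\|\cdot\|_m$. The loss is the root mean squared residual
\[
\E(\psi)=\|\F[\psi]\|_m.
\]

\subsection{A universal practical existence theorem}

\paragraph{Target accuracy.}
Let $\Lambda=\{\bn\in\Z^d:\prod_j(1+|\nu_j|)\le n\}$, with $n\ge2$, and let $N=|\Lambda|$. The bound $N\le\min\{4n^516^d,e^2n^{2+\log_2d}\}$, recalled in \cite[\S2.2]{BDKW}, gives
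\begin{equation}\label{eq:logN}
\log N\le c_*\min\{\log n+d,\ \log(2n)\log(2d)\}.
\end{equation}
Since $\F$ acts on real functions, we use the real orthonormal Fourier basis and its rescaling
\begin{equation}\label{eq:basis}
\Phi_{\bn}(\x)=\cos(2\pi\bn\cdot\x)+\sin(2\pi\bn\cdot\x),\qquad
\Psi_{\bn}=\frac{\Phi_{\bn}}{1+4\pi^2\|\bn\|_2^2}.
\end{equation}
For $z\in\R^\Lambda$ let $v_z=\sum_{\bn}z_{\bn}\Psi_{\bn}$. Direct computation gives
\begin{equation}\label{eq:norms}
\|v_z\|_{H^2}\le\|z\|_2\le\sqrt2\|v_z\|_{H^2},\qquad |\J\Psi_{\bn}(\x)|\le2.
\end{equation}
Let $\Sigma_s=\{v_z:|\supp z|\le s\}$. Our benchmark is
\[
\mathcal B_s=\inf_{v\in\Sigma_s}\big\{\|u-v\|_{H^2}+\E(v)\big\}.
\]
Corollary~\ref{cor:explicit} bounds it by standard approximation errors.

\begin{theorem}[Universal practical existence theorem]\label{thm:PET}
There are constants $C,C_1$, depending only on $\gamma,M,\kappa$, with the following property. Let $d,s\ge1$ and $n,\ell\ge2$ be integers and let $\varepsilon\in(0,1)$. There is a class $\mathcal N_s$ of periodic $\mathrm{RePU}_\ell$ networks, whose realizations are exactly the functions in $\Sigma_s$, with
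\begin{equation}\label{eq:arch}
\mathrm{width}\le2d+16(\ell+1)s,\qquad\mathrm{depth}\le2\log_2n+4.
\end{equation}
Let $\x_1,\dots,\x_m$ be i.i.d.\ uniform on $\T^d$, with
\begin{equation}\label{eq:m}
m\ge Cs\log^2(2s)\big(\min\{\log n+d,\ \log(2n)\log(2d)\}+\log(1/\varepsilon)\big).
\end{equation}
With probability at least $1-\varepsilon$, the following hold simultaneously for all admissible $\F$, where $u$ solves \eqref{eq:PDE}.
\begin{enumerate}[(a)]
\item Every $\psi\in\mathcal N_s$ satisfies
\[
\|u-\psi\|_{H^2}\le C\big(\E(\psi)+\mathcal B_s\big).
\]
In particular, every minimizer $\hat\psi$ of $\E$ over $\mathcal N_s$ satisfies $\|u-\hat\psi\|_{H^2}\le2C\mathcal B_s$.
\item Let $\lambda=1/(2C_1\sqrt s)$. If $\hat z$ minimizes $\E(v_z)+\lambda\|z\|_1$ over $\R^\Lambda$, then $\hat\psi=v_{\hat z}$ satisfies $\|u-\hat\psi\|_{H^2}\le C\mathcal B_s$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
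The single function $\Q(\xi)=\min_{L\in\mathcal C}|L(\xi)|$ bounds $|\F[v]-\F[w]|$ from below at $\xi=\J(v-w)$, for every admissible $\F$. We prove that $\|\Q(\J e)\|$ controls $\|e\|_{H^2}$ independently of $d$, and that random sampling preserves this bound for compressible $e$. The resulting event involves only $\Q$, which gives universality. The details are in \S\ref{sec:proofPET}.
\end{proof}

\begin{corollary}[Explicit error bounds]\label{cor:explicit}
Apply Theorem~\ref{thm:PET} with $2s$ in place of $s$, and let $\hat\psi$ be any minimizer from (a) or (b). Let $u_\Lambda=v_{c_\Lambda}$ be the Fourier truncation of $u$ to $\Lambda$. Each of the following holds with probability at least $1-2\varepsilon$, with $C=C(\gamma,M,\kappa)$.
\begin{enumerate}[(i)]
\item For all admissible $\F$ such that $u\in C^2$ and $\F[u]$ vanishes at the collocation points,
\[
\|u-\hat\psi\|_{H^2}\le C\Big(\frac{\sigma_s(c_\Lambda)_1}{\sqrt s}+\|\J(u-u_\Lambda)\|_{L^\infty}\Big).
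\]
\item For an admissible $\F$ fixed in advance,
\[
\|u-\hat\psi\|_{H^2}\le C\Big(\frac{\sigma_s(c_\Lambda)_1}{\sqrt s}+\frac{\|\J(u-u_\Lambda)\|_{L^\infty}}{\sqrt s}+\|u-u_\Lambda\|_{H^2}\Big).
\]
\item For an admissible $\F$ fixed in advance, $\|u-\hat\psi\|_{H^2}\le C\varepsilon^{-1/2}\min_{v\in\Sigma_{2s}}\|u-v\|_{H^2}$.
\end{enumerate}
\end{corollary}

We add three comments.
\begin{enumerate}[(1)]
\item Bound (ii) gives the error bounds of \cite[Theorem~1]{BDKW}. Indeed, with the entrywise $W^{2,\infty}$-norm used there, $\|\J w\|_{L^\infty}\le2d\|w\|_{W^{2,\infty}}$, and each coefficient in the basis $\Phi_{\bn}$ is at most $\sqrt2$ times the modulus of the corresponding complex coefficient. Condition \eqref{eq:small} implies $\|\nabla a\|_2\le a_0$ and $|a-a_0|\le a_0/(2\pi)$, so in that setting $\gamma$ and $M$ depend only on $a_0$ and $\rho$. The restriction $\rho<1$ in their $H^2$ bound is not needed.
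\item Part (b) is the training program of \cite{BDKW}: the hidden layers of a network in $\mathcal N_N$ are fixed, and the last layer carries an $\ell^1$ penalty. It is convex for linear equations. In part (a) the network is narrow, the hidden weights encode the frequencies and are trained, and there is no penalty.
\item Part (a) applies to approximate minimizers as well. It also gives exact recovery when $u\in\Sigma_s$ and the equation holds at the collocation points.
\end{enumerate}

\section{Training in polynomial time}\label{sec:training}

We call an admissible $\F$ \emph{monotone}, with constants $\alpha,\mu>0$, if
\begin{equation}\label{eq:mono}
\langle\F[v]-\F[w],(\mu-\Delta)(v-w)\rangle\ge\alpha\|(\mu-\Delta)(v-w)\|^2,\qquad\forall v,w\in H^2.
\end{equation}

Every equation in (E1) is monotone. To see this, let $e=v-w$. Testing $\F[v]-\F[w]$ against $e$ gives at least $\gamma\|e\|_{H^1}^2$. Testing against $-\Delta e$ gives at least
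\[
\gamma\|\Delta e\|^2-\sqrt2M\|e\|_{H^1}\|\Delta e\|\ge\tfrac\gamma2\|\Delta e\|^2-\tfrac{M^2}\gamma\|e\|_{H^1}^2.
\]
Hence \eqref{eq:mono} holds with $\mu=2M^2/\gamma^2$ and $\alpha=\gamma/(2\mu)$.

An equation in (E2) is monotone if, for some $\alpha\in(0,1)$, its coefficients satisfy the normalized condition of \cite{SS},
\[
\|A^{ij}-I\|_F^2+\|\bm b^{ij}\|_2^2/(2\mu)+(\rho^{ij}/\mu-1)^2\le(1-\alpha)^2.
\]
In that case the Cauchy--Schwarz inequality bounds $|\F[v]-\F[w]-(\mu-\Delta)e|$ pointwise by $(1-\alpha)(\|\nabla^2e\|_F^2+2\mu\|\nabla e\|_2^2+\mu^2e^2)^{1/2}$, whose $L^2$-norm is $(1-\alpha)\|(\mu-\Delta)e\|$.

\paragraph{The algorithm.}
In this section and in \S\ref{sec:prooftrain}, we replace the denominator in \eqref{eq:basis} by $\mu+4\pi^2\|\bn\|_2^2$. This leaves $\Sigma_s$ unchanged and gives $\|(\mu-\Delta)v_z\|=\|z\|_2$. Define the residual and its exact and empirical coefficients by
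\[
r_z=-\F[v_z],\qquad\hat r_z=(\langle r_z,\Phi_{\bn}\rangle)_{\bn\in\Lambda},\qquad g_z=(\langle r_z,\Phi_{\bn}\rangle_m)_{\bn\in\Lambda}.
\]
With $\Theta=\max\{1,4M/\min(1,\mu)\}$, we have $\|r_z-r_{z'}\|\le\Theta\|z-z'\|_2$, and hence $\alpha\le\Theta$. Given $\varepsilon,\eta\in(0,1)$, set
\begin{gather*}
\omega=\frac\alpha{\Theta^2},\qquad\delta=\frac{\alpha^2}{8\Theta^2},\qquad\beta=\frac\delta{16},\qquad K=s+\lceil s/\delta^2\rceil,\qquad D=\lceil2\beta^{-2}\log(1/\beta)\rceil,\\
R=2Ds,\qquad I_0=\lceil\delta^{-1}\log(1/\eta)\rceil,\qquad I_1=\lceil\delta^{-1}\log(4/\delta)\rceil,\qquad\zeta=\frac{\varepsilon}{2RI_1s}.
\end{gather*}
For $\Gamma\subseteq\Lambda$, the procedure $\textsc{Fit}(\Gamma)$ computes
\begin{equation}\label{eq:IHT}
z^0=0,\qquad z^{i+1}=H_K\big((z^i+\omega g_{z^i})_\Gamma\big),\qquad0\le i<I_0+I_1.
\end{equation}
It always uses the same i.i.d.\ points $\x_1,\dots,\x_m$. The procedure $\textsc{Search}(r,k,\zeta)$, constructed in Lemma~\ref{lem:search}, lists the frequencies at which the Fourier coefficient of $r$ exceeds $\|r\|/\sqrt k$, possibly along with others.

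\begin{algorithm}[ht]
\caption{Training with a growing set of frequencies}\label{alg}
\begin{algorithmic}[1]
\STATE $\Gamma_0\gets\emptyset$
\FOR{$j=1,\dots,R$}
\STATE $k_j\gets$ the largest power of two dividing $j$
\STATE Run $\textsc{Fit}(\Gamma_{j-1})$
\STATE Using one new point set, run $\textsc{Search}(r_{z^i},2k_j/\delta^2,\zeta)$ for $I_0\le i<I_0+I_1$
\STATE $\Gamma_j\gets$ the union of $\Gamma_{j-1}$ and the resulting lists
\ENDFOR
\STATE Run $\textsc{Fit}(\Gamma_R)$ and return $\hat\psi\in\mathcal N_s$ realizing $v_{H_s(z^{I_0+I_1})}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time training]\label{thm:train}
Let $\F$ be admissible and monotone, let $s\le N$, and fix $v\in\Sigma_s$. With probability at least $1-\varepsilon$, Algorithm~\ref{alg} returns $\hat\psi\in\mathcal N_s$ with
\[
\|u-\hat\psi\|_{H^2}\le C\big(\|u-v\|_{H^2}+\E(v)+\eta\|u\|_{H^2}\big),
\]
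using at most
\begin{equation}\label{eq:mtrain}
Cs\log^2(2s)\Big(\log(2n)\log(2d)+\log\frac{\log(e/\eta)}{\varepsilon}\Big)
\end{equation}
collocation points. Each point is uniform on $\T^d$, and all can be drawn in advance. The number of arithmetic operations and of evaluations of $\F$ and of elementary functions is at most $C$ times a fixed polynomial in $s$, $d$, $\log n$, $1/\varepsilon$ and $\log(e/\eta)$. Here $C$ depends only on $M,\alpha,\mu$.
\end{theorem}

Taking for $v$ a best approximation of $u$ and applying Markov's inequality gives an error of at most $C(\varepsilon^{-1/2}\min_{v\in\Sigma_s}\|u-v\|_{H^2}+\eta\|u\|_{H^2})$, with probability at least $1-2\varepsilon$.

\section{Proof of the practical existence theorem}\label{sec:proofPET}

\subsection{A dimension-free stability estimate}

Let $\Q(\xi)=\min_{L\in\mathcal C}|L(\xi)|$. This function is positively homogeneous and $2M$-Lipschitz. The set $\{L(\xi-\xi'):L\in\mathcal C\}$ is an interval. Applying \eqref{eq:adm} in both orders shows that it contains $\F(\x,\xi)-\F(\x,\xi')$. Therefore
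\begin{equation}\label{eq:sandwich}
\Q(\xi-\xi')\le|\F(\x,\xi)-\F(\x,\xi')|\le2M|\xi-\xi'|.
\end{equation}
We will use the logarithmic Sobolev inequality
\begin{equation}\label{eq:LSI}
\int_{\T^d}y^2\log\frac{y^2}{\|y\|^2}\le\frac1{2\pi^2}\|\nabla y\|^2,\qquad y\in H^1(\T^d).
\end{equation}
It holds on the circle and tensorizes with the same constant \cite[\S\S5.2, 5.7]{BGL}.

\begin{proposition}\label{prop:stab}
There is a constant $C_0=C_0(\gamma,M,\kappa)$ such that, in every dimension,
\[
\|e\|_{H^2}\le C_0\|\Q(\J e)\|,\qquad\forall e\in H^2(\T^d).
\]
Moreover, every admissible $\F$ defines a bijection from $H^2(\T^d)$ to $L^2(\T^d)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to smooth linear operators.}
Let $\chi=M/\gamma$. It suffices to prove
\begin{equation}\label{eq:linstab}
\|e\|_{H^2}\le C(\chi,\kappa)\|\mathcal Le\|
\end{equation}
for all operators $\mathcal Le=-\tr(A\nabla^2e)+\bm b\cdot\nabla e+\rho e$ with smooth coefficients satisfying
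\begin{equation}\label{eq:normalized}
\|A-I\|_F\le\kappa,\qquad\|\bm b\|_2\le\chi,\qquad1/\chi\le\rho\le\chi.
\end{equation}
Indeed, mollification preserves these convex constraints, so \eqref{eq:linstab} extends to measurable coefficients by dominated convergence. Given $e$ and $\epsilon>0$, take a finite $\epsilon$-net of $\mathcal C$ in the dual norm. At each $\x$ choose the first member $L$ of the net that minimizes $|L(\J e(\x))|$, and divide it by its scalar $a$ from \eqref{eq:class}. This defines an operator with measurable coefficients satisfying \eqref{eq:normalized} and $|\mathcal Le|\le\gamma^{-1}(\Q(\J e)+\epsilon|\J e|)$. Now let $\epsilon\to0$.

\textbf{Step 2: The resolvent maps $L^2$ to $H^2$.}
In this proof let $\mu=(3\chi/(1-\kappa))^2$. By Parseval's identity,
\[
\|(\mathcal L+\mu)v-(\mu-\Delta)v\|\le\Big(\kappa+\frac\chi{2\sqrt\mu}+\frac\chi\mu\Big)\|(\mu-\Delta)v\|\le\frac{1+\kappa}2\|(\mu-\Delta)v\|.
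\]
Also $\|v\|_{H^2}\le\|(\mu-\Delta)v\|$. A Neumann series shows that $\mathcal R=\mu(\mathcal L+\mu)^{-1}$ exists and that
\begin{equation}\label{eq:resolvent}
\|\mathcal Rg\|_{H^2}\le B\|g\|,\qquad B=2\mu/(1-\kappa).
\end{equation}

\textbf{Step 3: The resolvent contracts $L^\infty$.}
If $g$ is smooth, then so is $\mathcal Rg$, by elliptic regularity. The matrix $A$ is positive definite. Evaluating $(\mathcal L+\mu)\mathcal Rg=\mu g$ at the extrema of $\mathcal Rg$ therefore gives
\begin{equation}\label{eq:maxprinciple}
\|\mathcal Rg\|_{L^\infty}\le q\|g\|_{L^\infty},\qquad q=\frac\mu{\mu+1/\chi}<1.
\end{equation}
This extends to all bounded $g$ by mollification and \eqref{eq:resolvent}.

\textbf{Step 4: Passing from $L^\infty$ to $L^2$.}
Suppose $\|y\|_{H^1}\le1$. Then \eqref{eq:LSI} and $t\log t\ge-1/2$ give $\int y^2\max\{0,\log y^2\}\le1$. Hence the part of $y$ where $|y|>\exp(2B^2)$ has $L^2$-norm at most $1/(2B)$. Applying this to $y=\mathcal Rg/(B\|g\|)$, we can write
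\[
\mathcal Rg=g'+h,\qquad\|g'\|\le\tfrac12\|g\|,\qquad\|h\|_{L^\infty}\le B'\|g\|,\qquad B'=B\exp(2B^2).
\]
Starting from $g_0=g$, decompose $\mathcal Rg_j=g_{j+1}+h_j$ in this way. Then $\mathcal R^kg=g_k+\sum_{j<k}\mathcal R^{k-1-j}h_j$, and \eqref{eq:maxprinciple} yields
\[
\sum_{k\ge0}\|\mathcal R^k\|_{L^2\to L^2}\le\sum_{k\ge0}\Big(2^{-k}+B'\sum_{j<k}2^{-j}q^{k-1-j}\Big)=2+\frac{2B'}{1-q}.
\]
Thus $I-\mathcal R$ is invertible on $L^2$, with a bound independent of $d$. Since $e-\mathcal Re=\mu^{-1}\mathcal R\mathcal Le$, we obtain $\|e\|\le C\|\mathcal Le\|$. Applying \eqref{eq:resolvent} to $e=\mathcal R(e+\mu^{-1}\mathcal Le)$ proves \eqref{eq:linstab}.

\textbf{Step 5: Solvability.}
For $t\in[0,1]$, the operator $\F_t=(1-t)\gamma(1-\Delta)+t\F$ is admissible. By \eqref{eq:sandwich} and the estimate just proved, $\|v-w\|_{H^2}\le C_0\|\F_t[v]-\F_t[w]\|$. The map $\F_1-\F_0$ is $6M$-Lipschitz from $H^2$ to $L^2$. If $\F_t$ is onto and $|t'-t|<1/(6MC_0)$, then
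\[
v\mapsto\F_t^{-1}\big(g-(t'-t)(\F_1-\F_0)[v]\big)
\]
is a contraction, and its fixed point solves $\F_{t'}[v]=g$. Since $\F_0$ is onto, so is $\F_1$.
\end{proof}

\subsection{A nonlinear sampling inequality}

The dimension of the space $\mathcal H$ plays no role in the next lemma.

\begin{lemma}\label{lem:sampling}
Let $B,K\ge1$ and $\delta,\varepsilon\in(0,1)$. Let $\mathcal H$ be any Euclidean space and let $\phi_1,\dots,\phi_N:\T^d\to\mathcal H$ be Borel functions with $|\phi_j|\le B$. Let $G:\T^d\times\mathcal H\to\R$ be Borel and $B$-Lipschitz in its second variable, with $G(\x,0)=0$. Put $G_z(\x)=G(\x,\sum_jz_j\phi_j(\x))$. If $\x_1,\dots,\x_m$ are i.i.d.\ uniform and
\[
m\ge C(B,\delta)\,K\log^2(2K)\log(2N/\varepsilon),
\]
then, with probability at least $1-\varepsilon$,
\[
\big|\|G_z\|_m^2-\|G_z\|^2\big|\le\delta(1+\|G_z\|^2)\qquad\text{for all }z\in\R^N\text{ with }\|z\|_1\le\sqrt K.
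\]
\end{lemma}

\begin{proof}
Replacing $\phi_j$, $G(\x,\xi)$ and $\delta$ by $\phi_j/B$, $G(\x,B\xi)/B^2$ and $\delta/B^4$, we may assume $B=1$. Then $|G_z|\le\sqrt K$. Let $P$ and $P_m$ be the uniform and empirical measures, and let $(\pi,\pi')$ stand for either $(P,P_m)$ or $(P_m,P)$. Fix $h\in(0,1/4]$ and set
\[
\Upsilon=\log(K/h^2),\qquad t_k=h(1+h)^k,\qquad L_k=\lceil8K\Upsilon/(ht_k)^2\rceil,\qquad0\le k\le k_*,
\]
where $k_*$ is the first index with $t_{k_*}\ge\sqrt K$. Note that $k_*+1\le2+\Upsilon/h\le L_k$.

\textbf{Step 1: Approximation at one level.}
Let $\mathcal Z_k$ be the set of averages of $L_k$ vectors from $\{0,\pm\sqrt K\bm e_1,\dots,\pm\sqrt K\bm e_N\}$, so that $|\mathcal Z_k|\le(2N+1)^{L_k}$. Given $z$, let $z'\in\mathcal Z_k$ be the average of $L_k$ independent random vectors of this form with mean $z$. For fixed $\x$, the variable $|\sum_j(z'_j-z_j)\phi_j(\x)|$ has mean at most $\sqrt{K/L_k}\le ht_k/2$. Replacing one of the random vectors changes it by at most $2\sqrt K/L_k$. By McDiarmid's inequality, it exceeds $ht_k$ with probability at most $\exp(-L_kh^2t_k^2/(8K))\le h^2/K$.

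Integrating in $\x$, we find that for every $z$ and every sample there is $z'\in\mathcal Z_k$ with
\begin{equation}\label{eq:maurey}
(P+P_m)\{|G_z-G_{z'}|>ht_k\}\le2h^2/K.
\end{equation}

\textbf{Step 2: A union bound.}
For a fixed Borel set $E$, Bernstein's inequality gives $|P_m(E)-P(E)|\le\sqrt{2P(E)y/m}+y/m$ with probability at least $1-2e^{-y}$. This implies $\pi(E)\le(1+h)\pi'(E)+3y/(hm)$ in both orders. We apply it to the sets $E=\{|G_{z'}|>(1+h)t_k\}$, for $z'\in\mathcal Z_k$, with
\[
y=L_k\log(2N+1)+\log\big(2(k_*+1)/\varepsilon\big)\le c_*L_k\log(2N/\varepsilon).
\]
If $m\ge c_*h^{-4}K\Upsilon^2\log(2N/\varepsilon)$, then with probability at least $1-\varepsilon$ all these sets, at all levels, satisfy
\begin{equation}\label{eq:sets}
\pi(E)\le(1+h)\pi'(E)+\frac h{\Upsilon t_k^2}.
\end{equation}

\textbf{Step 3: Integration over the levels.}
For $t\in[h,\sqrt K]$, take the least $t_k\ge t$, so that $t_k\le(1+h)t$. Outside the exceptional set in \eqref{eq:maurey},
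\[
|G_z|>(1+h)^3t\ \Longrightarrow\ |G_{z'}|>(1+h)t_k\ \Longrightarrow\ |G_z|>t.
\]
Hence \eqref{eq:maurey} and \eqref{eq:sets} give
\[
\pi\{|G_z|>(1+h)^3t\}\le(1+h)\pi'\{|G_z|>t\}+\frac h{\Upsilon t^2}+\frac{3h^2}K.
\]
Multiply by $2t$ and integrate. On the left, the range $t<h$ contributes at most $h^2$ and the range $t>\sqrt K$ contributes nothing. Therefore
\[
(1+h)^{-6}\int G_z^2\,d\pi\le(1+h)\int G_z^2\,d\pi'+h+4h^2.
\]
This holds in both orders. Taking $h$ to be a small multiple of $\delta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:PET}}

\paragraph{Step 1: Construction of the network class.}
We have $t^\ell=\mathrm{RePU}_\ell(t)+(-1)^\ell\mathrm{RePU}_\ell(-t)$, and the polynomials $(t+i)^\ell$, $0\le i\le\ell$, span all polynomials of degree at most $\ell$. Thus a square is a linear combination of $2(\ell+1)$ neurons. By polarization, one layer with $16(\ell+1)$ neurons produces the real and imaginary parts of a product of two complex numbers.

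We compute $e^{2\pi\mathrm i\bn\cdot\x}$ by binary exponentiation. Start from $1$ and go through the binary positions of $|\nu_1|,\dots,|\nu_d|$, from the highest down. At each position, multiply by $e^{2\pi\mathrm i\,\mathrm{sign}(\nu_j)x_j}$ for every $j$ whose digit is one. Between positions, square the current value. For $\bn\in\Lambda$ this takes at most $\log_2n$ squarings and at most $\sum_j\log_2(1+|\nu_j|)\le\log_2n$ other products.

We run $s$ such computations in parallel in $\lfloor2\log_2n\rfloor$ hidden layers, padding with multiplications by one. The outputs of the periodic layer are carried along by $2d$ identity neurons. The output layer forms $\sum z_{\bn}\Psi_{\bn}$ from the real and imaginary parts. These networks make up $\mathcal N_s$, and they satisfy \eqref{eq:arch}.

\paragraph{Step 2: One event for all equations.}
Apply Lemma~\ref{lem:sampling} with $\phi_{\bn}=\J\Psi_{\bn}$, $G=\Q$ and $K=16s$. This is allowed by \eqref{eq:logN}, \eqref{eq:norms} and \eqref{eq:m}. If $\|z\|_2=1$, then $\|\Q(\J v_z)\|\ge1/(\sqrt2C_0)$ by Proposition~\ref{prop:stab}. For $\delta$ small enough in terms of $C_0$, the lemma gives $\|\Q(\J v_z)\|_m\ge1/(2C_0)$ whenever also $\|z\|_1\le4\sqrt s$. Set $C_1=2C_0$. By homogeneity and \eqref{eq:sandwich}, on this event every admissible $\F$ and all $z,c\in\R^\Lambda$ satisfy
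\begin{equation}\label{eq:discrete}
\|z-c\|_1\le4\sqrt s\,\|z-c\|_2\quad\Longrightarrow\quad\|z-c\|_2\le C_1\big(\E(v_z)+\E(v_c)\big).
\end{equation}

\paragraph{Step 3: Error bounds.}
Let $v=v_c\in\Sigma_s$. If $\psi=v_z\in\Sigma_s$, then $z-c$ is $2s$-sparse and \eqref{eq:discrete} applies. Hence
\[
\|u-\psi\|_{H^2}\le\|u-v\|_{H^2}+C_1(\E(\psi)+\E(v)).
\]
Taking the infimum over $v$ proves the first bound in (a). A minimizer satisfies $\E(\hat\psi)\le\mathcal B_s$, which gives the second.

For (b), let $h=\hat z-c$ and $S=\supp c$. Since $\|\hat z\|_1\ge\|c\|_1+\|h\|_1-2\|h_S\|_1$, minimality gives
\[
\E(\hat\psi)+\lambda\big(\|h\|_1-2\|h_S\|_1\big)\le\E(v).
\]
Recall that $\|h_S\|_1\le\sqrt s\|h\|_2$. If $\|h\|_1>4\sqrt s\|h\|_2$, it follows that $2\lambda\sqrt s\|h\|_2\le\E(v)$, that is, $\|h\|_2\le C_1\E(v)$. Otherwise we combine $\E(\hat\psi)\le\E(v)+\lambda\sqrt s\|h\|_2$ with \eqref{eq:discrete} to get $\|h\|_2\le2C_1\E(v)+\frac12\|h\|_2$. In both cases $\|\hat\psi-v\|_{H^2}\le4C_1\E(v)$, and (b) follows. \qed

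\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
We bound $\mathcal B_{2s}$. For (i) and (ii) take $v=v_{H_{2s}(c_\Lambda)}$, and write $u_\Lambda-v=v_z$. Then $\|z\|_1\le\sigma_s(c_\Lambda)_1$ and $\|z\|_\infty\le\sigma_s(c_\Lambda)_1/s$, so $\|z\|_2\le\sigma_s(c_\Lambda)_1/\sqrt s$.

By Lemma~\ref{lem:sampling} with $G(\x,\xi)=|\xi|$ and homogeneity, with probability at least $1-\varepsilon$ we have $\|\J v_z\|_m\le c_*(\|z\|_2+\|z\|_1/\sqrt s)$ for all $z$. Under the assumptions of (i), \eqref{eq:sandwich} gives $\E(v)\le2M\|\J(u-v)\|_m$. The triangle inequality proves (i).

For fixed $\F$ and $v$, the function $g=\F[v]$ satisfies $|g|\le2M|\J(u-v)|$ almost everywhere. By Bernstein's inequality, $\|g\|_m^2\le2\|g\|^2+\|g\|_{L^\infty}^2\log(1/\varepsilon)/m$ with probability at least $1-\varepsilon$. Since $m\ge s\log(1/\varepsilon)$ and $\|\J v_z\|_{L^\infty}\le2\|z\|_1$, this proves (ii). For (iii), let $v$ be a best approximation of $u$ and apply Markov's inequality to $\|g\|_m^2$.
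\end{proof}

\section{Proof of the training theorem}\label{sec:prooftrain}

Throughout this section, $\mathsf L=\log(2n)\log(2d)$ and $P=d+\lceil\log_2n\rceil+8$. Note that $\log P\le c_*\mathsf L$ and $\mathsf L\le c_*P^2$.

\subsection{Searching for large Fourier coefficients}

\begin{lemma}\label{lem:probes}
There is a family of pairs $(p_l,\bm w_l)$, with $p_l\le P^2$ prime, $\bm w_l\in\Z^d$ and $\sum_l\log p_l\le c_*\mathsf L$, such that every $\bn\in\Lambda$ is determined by the residues $\bm w_l\cdot\bn\bmod p_l$. Constructing the family and decoding $\bn$ take time polynomial in $P$.
\end{lemma}

\begin{proof}
Let $Q=2\log n/\log P$, so that $Q+1\le P$. There are at least $P^2/(2\log P)\ge2P$ primes up to $P^2$. We can therefore choose distinct primes $q_0,\dots,q_{\lfloor Q\rfloor}$ in $(P,P^2]$. Put $d_0=\min\{d,\lfloor\log_2n\rfloor\}$ and $d_i=\min\{d,\lfloor Q/i\rfloor\}$ for $i\ge1$. The pairs are
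\[
\big(q_i,(1^t,2^t,\dots,d^t)\big),\qquad0\le i\le Q,\quad0\le t<2d_i.
\]
The residues modulo $q_i$ form a Reed--Solomon syndrome. It determines any vector in $\mathbb F_{q_i}^d$ with at most $d_i$ nonzero entries, in time polynomial in $q_i$ \cite{MS}.

Let $\bn^{(i)}$ be the vector with entries of least modulus congruent to $\bn$ modulo $q_0\cdots q_{i-1}$, and let $\bn^{(0)}=0$. For $i\ge1$, any coordinate where $\bn$ and $\bn^{(i)}$ differ has $|\nu_j|>P^i/2\ge P^{i/2}$. Since $\bn\in\Lambda$, the vector $\bn-\bn^{(i)}$ has at most $d_i$ nonzero entries, and this also holds for $i=0$. Given $\bn^{(i)}$, we decode this difference modulo $q_i$ and obtain $\bn^{(i+1)}$ by Chinese remaindering. At $i=\lfloor Q\rfloor+1$ we have $\bn^{(i)}=\bn$.

Finally, $\sum_{i\ge1}d_i\le\sum_{j\le d}Q/j\le Q(1+\log d)$. Also $P\le(d+9)(1+\log_2(n)/d)$, so $d_0\log P\le\log_2(n)(1+\log(d+9))$. Hence $\sum_l\log p_l\le4\log P\sum_id_i\le c_*\mathsf L$.
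\end{proof}

For $r\in L^2$, let $\tilde r_{\bn}=\int r(\x)e^{-2\pi\mathrm i\bn\cdot\x}\,d\x$. For real $r$ we have $|\langle r,\Phi_{\bn}\rangle|\le\sqrt2|\tilde r_{\bn}|$.

\begin{lemma}\label{lem:search}
For $k\ge1$ and $\zeta\in(0,1)$, there is a procedure $\textsc{Search}(r,k,\zeta)$ that evaluates $r$ at no more than $c_*k(\mathsf L+\log(k/\zeta))$ random points and returns a subset of $\Lambda$ in time polynomial in $k$, $1/\zeta$ and $P$. The points are uniformly distributed and do not depend on $r$. For each fixed $r\in L^2$ and each $\bn\in\Lambda$ with $|\tilde r_{\bn}|>\|r\|/\sqrt k$, the output contains $\bn$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $T=\lceil256k\rceil$ and $B=\lceil8T/\zeta\rceil$. Split the pairs of Lemma~\ref{lem:probes} into consecutive blocks, closing a block as soon as the product of its primes reaches $BP$. There are at most $1+c_*\mathsf L/\log(BP)$ blocks, each with product at most $BP^3$. A \emph{label} for a block is a tuple $\bm a=(a_l)$ of residues modulo its primes, and the label of $\bn$ is $(\bm w_l\cdot\bn\bmod p_l)$. The total number $N_1$ of labels is at most $c_*BP^5$. Let $N_0$ be the least odd integer above $4\log(2N_1/\zeta)$. Then $N_0\le c_*\log(BP)$.

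Draw $\bm y$ uniformly from $\T^d$. For each block, perform the following experiment $N_0$ times independently. Draw $\x$ uniformly from $\T^d$, and draw $T$ independent uniform tuples of integers $(t_0,(t_l))$ with $0\le t_0<B$ and $0\le t_l<p_l$. For each $\theta\in\{0,1/B,\dots,(B-1)/B\}$ and each label $\bm a$, let $Z(\theta,\bm a)$ be the average over the tuples of
\[
r\Big(\x+t_0\bm y+\sum_l\frac{t_l\bm w_l}{p_l}\Big)\exp\Big(-2\pi\mathrm i\Big(t_0\theta+\sum_l\frac{t_la_l}{p_l}\Big)\Big).
\]
For each $\theta$, select in every block a label maximizing the median of $|Z(\theta,\bm a)|$ over the experiments. Pass the selected labels to the decoder of Lemma~\ref{lem:probes}, and keep the result if decoding succeeds and gives an element of $\Lambda$. Each block uses $TN_0$ points, which gives the stated bounds on points and time.

\textbf{Isolation.}
Let $D_B(t)=B^{-1}\sum_{j=0}^{B-1}e^{2\pi\mathrm ijt}$, and let $\theta$ be the grid point nearest to $\bn\cdot\bm y$ modulo one. Then $|D_B(\bn\cdot\bm y-\theta)|\ge2/\pi$. The function $\sup_{|t'|\le1/(2B)}|D_B(t+t')|$ is at most $\min\{1,(B\,\mathrm{dist}(t,\Z))^{-1}\}$, so its square has integral at most $4/B$ over $[0,1]$. For $\bn'\ne\bn$, the number $(\bn'-\bn)\cdot\bm y$ is uniform modulo one. By Markov's inequality, with probability at least $1-4T/B\ge1-\zeta/2$,
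\begin{equation}\label{eq:isolation}
\sum_{\bn'\in\Z^d\setminus\{\bn\}}|\tilde r_{\bn'}|^2|D_B(\bn'\cdot\bm y-\theta)|^2\le\|r\|^2/T.
\end{equation}

\textbf{Identification.}
Fix such a $\bm y$. Conditionally on $\x$, the mean of $Z(\theta,\bm a)$ is the sum of $\tilde r_{\bn'}D_B(\bn'\cdot\bm y-\theta)e^{2\pi\mathrm i\bn'\cdot\x}$ over all $\bn'$ with label $\bm a$. The conditional variance, averaged over $\x$, is at most $\|r\|^2/T$. Subtract from $Z(\theta,\bm a)$ the term $\bn'=\bn$, if it is present. By Parseval's identity and \eqref{eq:isolation}, the remainder has second moment at most $2\|r\|^2/T$. With probability at least $7/8$, its modulus is therefore at most $4\|r\|/\sqrt T<|\tilde r_{\bn}|/4$.

By Hoeffding's inequality, this holds in a majority of the experiments except with probability $e^{-N_0/4}\le\zeta/(2N_1)$. Hence, with probability at least $1-\zeta/2$, every wrong label has median at most $|\tilde r_{\bn}|/4$, while in every block the label of $\bn$ has median at least $(2/\pi-1/4)|\tilde r_{\bn}|>|\tilde r_{\bn}|/4$. The decoder then returns $\bn$.
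\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}

Write $v=v_c$ and $S=\supp c$, and set
\[
\tau_0=\|r_c\|+\eta\|c\|_2,\qquad\sigma=\tau_0+\E(v).
\]
If $\tau_0=0$, then $u=0$ and all iterates vanish almost surely. We therefore assume $\tau_0>0$.

\paragraph{Step 1: Accuracy of the empirical coefficients.}
By Markov's inequality, $\sigma\le3\tau_0/\varepsilon$ with probability at least $1-\varepsilon/4$. Let $\tau_{\max}=33\tau_0/(\delta\eta\varepsilon)$. For each deterministic scale $\tau=2^j\tau_0\le2\tau_{\max}$, $j\ge0$, consider the two functions
\[
G^\pm(\x,(\xi,y))=\frac{\F(\x,\J v(\x)+\tau\xi)-\F(\x,\J v(\x))}{\tau}\pm y,\qquad(\xi,y)\in\mathcal H\times\R.
\]
Their Lipschitz constants do not depend on $\tau$. Apply Lemma~\ref{lem:sampling} to them and to the function $(\x,(\xi,y))\mapsto y$. Use the $2N$ functions $(\J\Psi_{\bn},0)$ and $(0,\Phi_{\bn})$, the value $8K$ in place of $K$, and a sufficiently small constant accuracy. There are $O(\log(e/(\eta\varepsilon)))$ scales, so for $m$ of the order \eqref{eq:mtrain} all conclusions hold with probability at least $1-\varepsilon/4$.

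Let $h,w$ be $2K$-sparse, with $\|h\|_2\le\tau$ and $\|w\|_2\le1$, and let $\Phi_w=\sum w_{\bn}\Phi_{\bn}$. The vector $(h/\tau,w)$ has $\ell^1$-norm at most $\sqrt{8K}$, and the corresponding functions $G^\pm$ have $L^2$-norm at most $\Theta+1$. Polarization gives
\[
\big|\langle r_{c+h}-r_c,\Phi_w\rangle_m-\langle r_{c+h}-r_c,\Phi_w\rangle\big|\le\delta\tau/2,\qquad\|\Phi_w\|_m\le2.
\]
For $h=z-c$, the least scale $\tau\ge\|h\|_2$ satisfies $\tau\le2\|h\|_2+\tau_0$. The contribution of $r_c$ is at most $2\E(v)+\|r_c\|$. Consequently,
\begin{equation}\label{eq:gradient}
\|(g_z-\hat r_z)_W\|_2\le\delta\|z-c\|_2+2\sigma
\end{equation}
whenever $z$ is $K$-sparse, $\|z-c\|_2\le\tau_{\max}$ and $|W|\le2K$.

\paragraph{Step 2: One thresholding step.}
Let $z$ be as in \eqref{eq:gradient} and supported in $\Gamma$. Let $z^+$ be the next iterate in \eqref{eq:IHT}, and let $U=S\setminus\Gamma$ be the set of missing frequencies. We claim that every $V\subseteq U$ with $\|(\hat r_z)_V\|_2\le\delta\|r_z\|$ satisfies
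\begin{equation}\label{eq:onestep}
\|z^+-c\|_2\le(1-\delta)\|z-c\|_2+2\|c_{U\setminus V}\|_2+8\sigma.
\end{equation}

Let $W=\supp(z^+)\cup(S\cap\Gamma)$ and $y=(z+\omega g_z)_W$. If $y\ne z^+$, then $z^+$ has at least $K-s$ nonzero entries outside $S$, where it agrees with $y-c$. The vector $y-z^+$ has at most $s$ nonzero entries, none larger than those. Thus $\|y-z^+\|_2\le\sqrt{s/(K-s)}\|y-c\|_2$, and $\|z^+-c\|_2\le(1+\delta)\|y-c\|_2$.

Put $p=z+\omega\hat r_z-c$. By \eqref{eq:mono} and $\omega\le1$,
\[
\|p\|_2\le\sqrt{1-2\omega\alpha+\omega^2\Theta^2}\,\|z-c\|_2+\|r_c\|\le(1-4\delta)\|z-c\|_2+\sigma.
\]
Since $z$ vanishes on $U$, we have
\[
y-c=p_{W\cup V}+\omega(g_z-\hat r_z)_W-\omega(\hat r_z)_V-c_{U\setminus V}.
\]
The second term is bounded by \eqref{eq:gradient}. The third has norm at most $\omega\delta\|r_z\|\le\delta\|z-c\|_2+\sigma$. Hence $\|y-c\|_2\le(1-2\delta)\|z-c\|_2+\|c_{U\setminus V}\|_2+4\sigma$, which proves \eqref{eq:onestep}.

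Taking $V=\emptyset$, induction shows that the iterates of $\textsc{Fit}(\Gamma)$ satisfy
\[
\|z^i-c\|_2\le(1-\delta)^i\|c\|_2+\delta^{-1}(2\|c_U\|_2+8\sigma)\le\frac{11\sigma}{\delta\eta}\le\tau_{\max}.
\]
In particular, \eqref{eq:gradient} applies at every step, and
\begin{equation}\label{eq:fit}
\|z^i-c\|_2\le\delta^{-1}(2\|c_U\|_2+9\sigma),\qquad i\ge I_0.
\end{equation}

\paragraph{Step 3: Progress in one round.}
The residuals searched in round $j$ are independent of the new points of that round. By Lemma~\ref{lem:search} and a union bound over at most $RI_1s$ cases, the following holds with probability at least $1-\varepsilon/2$: in every round $j$, each $\bn\in S$ with $|\langle r,\Phi_{\bn}\rangle|>\delta\|r\|/\sqrt{k_j}$ for some searched residual $r$ belongs to $\Gamma_j$.

Let $U_j=S\setminus\Gamma_j$ and $e_j=\|c_{U_j}\|_2$. Let $Y\subseteq S$ with $|Y|\le k_j$. Then $V=Y\cap U_j$ can be used in \eqref{eq:onestep} during the last $I_1$ steps of round $j$. The final iterate vanishes on $U_{j-1}$, and $(1-\delta)^{I_1}\le\delta/4$. Together with \eqref{eq:fit}, this gives
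\[
e_{j-1}\le\tfrac14(2e_{j-1}+9\sigma)+\delta^{-1}\big(2\|c_{U_{j-1}\setminus V}\|_2+8\sigma\big).
\]
Rearranging, we obtain
\begin{equation}\label{eq:progress}
4\beta e_{j-1}\le\|c_{U_{j-1}\setminus U_j}\|_2+\|c_{U_{j-1}\setminus Y}\|_2+5\sigma.
\end{equation}

\paragraph{Step 4: The number of rounds.}
We show that $e_R\le5\sigma/\beta$. Suppose not. For $0\le j\le R$, let $b_j\ge1$ be the least size of a set $Y\subseteq U_j$ with $\|c_{U_j\setminus Y}\|_2\le\beta e_j$. If $j+2b_j\le R$, then some $i\in(j,j+2b_j]$ has $k_i\ge b_j$. Applying \eqref{eq:progress} in round $i$ with this $Y$, and using $5\sigma<\beta e_{i-1}$, we get
\[
3\beta e_{i-1}\le\|c_{U_{i-1}\setminus U_i}\|_2+\beta e_j.
\]
Thus either $e_{i-1}\le2e_j/3$ or $\|c_{U_{i-1}\setminus U_i}\|_2\ge\beta e_j$. In both cases $e_{j+2b_j}^2\le(1-\beta^2)e_j^2$.

Define $j_0=0$ and $j_{t+1}=j_t+2b_{j_t}$, and let $t_*$ be the last index with $j_{t_*}\le R$. Put $n_t=|U_{j_t}|$ for $t\le t_*$ and $n_t=0$ afterwards. If $t+D\le t_*$, then $e_{j_{t+D}}\le\beta e_{j_t}$ by the choice of $D$. The minimality of $b_{j_t}$ then gives $b_{j_t}\le n_t-n_{t+D}$. This inequality is trivial when $t+D>t_*$. Summing over $t\le t_*$,
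\[
R<j_{t_*+1}=2\sum_{t\le t_*}b_{j_t}\le2\sum_{t<D}n_t\le2Ds=R,
\]
a contradiction.

\paragraph{Step 5: Error and cost.}
By Step 4 and \eqref{eq:fit}, the last iterate $z$ satisfies $\|z-c\|_2\le C\sigma$. Since $c$ is $s$-sparse, $\|H_s(z)-c\|_2\le2\|z-c\|_2$. Moreover, $\|r_c\|\le C\|u-v\|_{H^2}$ and $\|c\|_2\le C(\|u\|_{H^2}+\|u-v\|_{H^2})$. This proves the error bound, with total failure probability at most $\varepsilon$.

We have $\sum_{j\le R}k_j\le R(1+\log_2R)$ and $\log s\le\log N\le c_*\mathsf L$. The searches therefore use at most $Cs\log(2s)(\mathsf L+\log(1/\varepsilon))$ points in total, which is within \eqref{eq:mtrain}. Each search returns a list of polynomial length, and \eqref{eq:IHT} involves only the entries indexed by $\Gamma$. The running time is thus polynomial. \qed

\section{Conclusions and open problems}\label{sec:conclusion}

We have shown that the sample size obtained in \cite{BDKW} for one linear equation with nearly constant diffusion suffices, with a single draw of the points, for a class of fully nonlinear equations. For monotone equations, networks of width $O(d+s)$ with comparable accuracy can be computed in polynomial time. Several limitations remain.

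The constants are independent of $d$, but our bounds on them grow exponentially in a power of $M/\gamma$. Some such growth is unavoidable in Proposition~\ref{prop:stab}. Take $\gamma=1$ and $e=\sqrt{2/d}\sum_j\cos(2\pi x_j)$. Then $\Q(\J e)\le\max\{0,(1+4\pi^2)|e|-M\|\nabla e\|_2\}$. As $d\to\infty$, the law of $e$ tends to a standard Gaussian with bounded fourth moments, and $\|\nabla e\|_2\to2\pi$ in probability. Hence $\log C_0$ must grow at least like $M^2$. Note also that $M$ bounds the Euclidean norm of the drift, which may itself grow with $d$ in applications.

Theorem~\ref{thm:train} requires monotonicity, uses dependent points, and holds for one equation at a time. We do not know whether every admissible equation can be solved in polynomial time from a comparable number of points. We have not optimized the polynomial or the logarithmic factors, and we report no numerical experiments. Finally, both theorems rely on periodicity. Other boundary conditions, and gradient descent on generic architectures, remain open.

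\begin{thebibliography}{99}\small
\bibitem{ABG} B.~Adcock, S.~Brugiapaglia and A.~Gupta. The devil in the (de)tails: an improved recovery guarantee for sparse approximation. arXiv:2606.26459, 2026.
\bibitem{AD} B.~Adcock and N.~Dexter. The gap between theory and practice in function approximation with deep neural networks. \emph{SIAM J. Math. Data Sci.}, 2021.
\bibitem{AZKK} A.~Amrollahi, A.~Zandieh, M.~Kapralov and A.~Krause. Efficiently learning Fourier sparse set functions. \emph{NeurIPS}, 2019.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Blu} T.~Blumensath. Compressed sensing with nonlinear observations and related nonlinear optimization problems. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{Bou} J.~Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2014.
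\bibitem{BDKW} S.~Brugiapaglia, N.~Dexter, S.~Karam and W.~Wang. Physics-informed deep learning and compressive collocation for high-dimensional diffusion-reaction equations: practical existence theory and numerics. arXiv:2406.01539, 2024.
\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C.~Jung and H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Appl. Comput. Harmon. Anal.}, 2021.
\bibitem{BIK} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem{CIK} B.~Choi, M.~Iwen and F.~Krahmer. Sparse harmonic transforms: a new class of sublinear-time algorithms for learning functions of many variables. arXiv:1808.04932, 2018.
\bibitem{CDD} A.~Cohen, W.~Dahmen and R.~DeVore. Adaptive wavelet schemes for nonlinear variational problems. \emph{SIAM J. Numer. Anal.}, 2003.
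\bibitem{DRZ} I.~Daubechies, O.~Runborg and J.~Zou. A sparse spectral method for homogenization multiscale problems. \emph{Multiscale Model. Simul.}, 2007.
\bibitem{GGIMS} A.~Gilbert, S.~Guha, P.~Indyk, S.~Muthukrishnan and M.~Strauss. Near-optimal sparse Fourier representations via sampling. \emph{STOC}, 2002.
\bibitem{GI} C.~Gross and M.~Iwen. Sparse spectral methods for solving high-dimensional and multiscale elliptic PDEs. arXiv:2302.00752, 2023.
\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{Iwe} M.~Iwen. Combinatorial sublinear-time Fourier algorithms. \emph{Found. Comput. Math.}, 2010.
\bibitem{JTK} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem{LCLYB} Y.~Lu, H.~Chen, J.~Lu, L.~Ying and J.~Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897, 2021.
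\bibitem{LSZ} M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 1993.
\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{MPS} A.~Maugeri, D.~K.~Palagachev and L.~G.~Softova. \emph{Elliptic and Parabolic Equations with Discontinuous Coefficients}. Wiley-VCH, 2000.
\bibitem{RPK} M.~Raissi, P.~Perdikaris and G.~E.~Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 2019.
\bibitem{Shi} I.~Shigekawa. Existence of invariant measures of diffusions on an abstract Wiener space. \emph{Osaka J. Math.}, 1987.
\bibitem{SS} I.~Smears and E.~S\"uli. Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients. \emph{SIAM J. Numer. Anal.}, 2014.
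\bibitem{WB} W.~Wang and S.~Brugiapaglia. Compressive Fourier collocation methods for high-dimensional diffusion equations with periodic boundary conditions. \emph{IMA J. Numer. Anal.}, 2024.
\bibitem{Wu} L.~Wu. Uniformly integrable operators and large deviations for Markov processes. \emph{J. Funct. Anal.}, 2000.
\bibitem{XLH} X.~Xu, Y.~Li and Z.~Huang. Refined generalization analysis of the Deep Ritz Method and physics-informed neural networks. arXiv:2401.12526, 2024.
\bibitem{Zha} T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory}, 2011.
\end{thebibliography}

\end{document}
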